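\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\runtitle}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\ff}{\textsc{FirstFit}\xspace}
\newcommand{\alg}{\texttt{ALG}}
\newcommand{\inp}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\title{On the \ff Algorithm and $\varepsilon$-Uncertainty in\\ Online Coloring of High-Dimensional Cubes and Boxes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The FirstFit algorithm is $2$-competitive for online coloring of closed unit intervals, and the same counting argument shows that it is $2^d$-competitive for closed axis-parallel unit cubes in $\R^d$. Krekelberg and Liu (2025) asked how much an adversary gains from $\varepsilon$-uncertainty, an infinitesimal difference between objects such as the one between an open and a closed unit interval. On the line, the gain is at most a constant factor.

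In this paper, we determine the power of $\varepsilon$-uncertainty in dimension $d$, up to factors polynomial in $d$. First, every online algorithm for coloring closed axis-parallel unit cubes has competitive ratio at least $2^{d-1}/(1+d\ln 2)$. This holds even if the algorithm is randomized and is told in advance the position of every cube up to an arbitrarily small error. Hence FirstFit is optimal for these cubes up to a factor $O(d)$. Second, for every fixed $\sigma\ge1$, the competitive ratio of FirstFit on closed axis-parallel boxes with side lengths in $[1,\sigma]$ is $(1+\sqrt{\lceil\sigma\rceil})^d$ up to polynomial factors. For unit boxes in which each of the $d$ sides may be open or closed, the base of the exponential is $1+\sqrt2$ for FirstFit, while it remains $2$ for the best online algorithm.
\end{abstract}

\section{Introduction}

We study the \emph{online box coloring} problem, the $d$-dimensional form of online interval coloring. A \emph{box} is a product of $d$ bounded intervals, called its \emph{sides}, so all boxes are axis-parallel. The boxes arrive one at a time, together with their coordinates. Each box must immediately get a permanent color that differs from the colors of the earlier boxes it intersects. The number of colors used is compared with the optimal offline number $\chi$.

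We consider three classes of inputs. A \emph{unit cube} is a product of closed intervals of length~$1$. A \emph{$\sigma$-box} is a product of closed intervals with lengths in $[1,\sigma]$. An \emph{open/closed unit box} is a product of intervals of length $1$, each of which is open or closed regardless of the others. For $d=1$, the last class is the one studied by Krekelberg and Liu~\cite{KL}.

The \ff algorithm gives each box the least available color. Its standard analysis is the \emph{neighborhood bound}. A unit cube meets at most $2^d$ cubes of any one offline color, so \ff is $2^d$-competitive on unit cubes. In the same way, it is $(\lceil\sigma\rceil+1)^d$-competitive on $\sigma$-boxes and $3^d$-competitive on open/closed unit boxes.

These bounds raise two questions. The first is whether an algorithm that uses the coordinates can do much better than \ff, which ignores them. The second is how the true performance of \ff changes when the lengths are gradually relaxed. Krekelberg and Liu proposed to start with the smallest relaxation, from closed to open/closed intervals, and called its effect \emph{$\varepsilon$-uncertainty}. We answer both questions in high dimension, the first for unit cubes and the second for every fixed $\sigma$. Infinitesimal differences are central to both answers.

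\paragraph*{Related work}
Let $\omega$ be the clique number. For arbitrary intervals, the optimal online algorithm uses $3\omega-2$ colors~\cite{KT}. For closed unit intervals with given coordinates, Epstein and Levy~\cite{EL} proved a lower bound of $3/2$ on the competitive ratio, which Curbelo~\cite{Cur} recently raised to $8/5$. When only the intersection graph is given, Micek~\cite{Mic} showed that no deterministic algorithm beats \ff on unit intervals. For lengths in $[1,\sigma]$, Chybowska-Sok\'o\l{} et al.~\cite{CGJMP} achieve any ratio above $1+\sigma$.

\runtitle{\ff on the line.}
The worst case of \ff on closed unit intervals is $2\omega-1$ colors~\cite{CS,EL}. For open/closed unit intervals, Krekelberg and Liu~\cite{KL} improved on the neighborhood bound and obtained $\lceil\frac73\omega\rceil-2$ colors. Their tool is the Pivot bound, which controls the color of an interval through a neighbor that has fewer intersections. For arbitrary intervals, the ratio of \ff is at least $5$~\cite{KST}, and a recent preprint bounds it by $3+2\sqrt2$~\cite{Mag}.

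\runtitle{Higher dimensions.}
\ff is $O(\log\sigma)$-competitive on disks whose diameters differ by a factor of at most $\sigma\ge2$~\cite{CFKP}. De, Khurana and Singh~\cite{DKS2} extended this to fat objects in $\R^d$, with a kissing-type number as an additional factor. We are not aware of an earlier lower bound exponential in $d$ for arbitrary online algorithms that color unit cubes.

Such bounds are known for other problems on unit cubes. The optimal deterministic ratio is $2^d$ for online unit covering~\cite{DT} and for online independent set~\cite{DKS1,AA}. For randomized online independent set against an oblivious adversary, Advani and Asudeh~\cite{AA} give the range $[32/15,2^d]$. Randomized algorithms for boxes of different sizes appear in~\cite{DS}.

\paragraph*{Our contribution}
Our first result is a lower bound for all online algorithms.

\begin{theorem}\label{thm:all}
Let $d\ge1$. Every deterministic or randomized online algorithm for coloring closed unit cubes in $\R^d$ has competitive ratio at least
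\[
\frac{2^{d-1}}{1+d\ln2}.
\]
For every fixed $\varepsilon>0$, this holds even if the algorithm is given the whole input sequence in advance up to an error of $\varepsilon$ in each coordinate.
\end{theorem}

The ratio of \ff on unit cubes is exactly $2^d$ (Proposition~\ref{prop:unit}), so \ff is optimal up to a factor $O(d)$. With $\varepsilon=0$ the problem is offline and the ratio is $1$. Thus an arbitrarily small uncertainty accounts for almost the whole cost of being online.

Our second result gives the exponential growth rate of the ratio of \ff for every length bound.

\begin{theorem}\label{thm:ff}
Let $d\ge2$, $\sigma\ge1$ and $\lambda=1+\sqrt{\lceil\sigma\rceil}$. On $\sigma$-boxes in $\R^d$, \ff uses $O(\lambda^d\,d\log(d\sigma))\cdot\omega$ colors, and its competitive ratio is at least
\[
\frac{\lambda^{d-2}}{32\,d^2\ln(8d\sigma)}.
\]
Both bounds also hold for open/closed unit boxes, with $\sigma=2$ and $\lambda=1+\sqrt2$.
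\end{theorem}

For fixed $\sigma$, the base is therefore $1+\sqrt{\lceil\sigma\rceil}$, where the neighborhood bound gives $1+\lceil\sigma\rceil$. It jumps whenever $\sigma$ passes an integer. At the first jump, \ff stops being nearly optimal.

\begin{corollary}\label{cor:gap}
On open/closed unit boxes in $\R^d$, the optimal competitive ratio lies between $2^{d-1}/(1+d\ln2)$ and $2^d$, whereas the ratio of \ff is $(1+\sqrt2)^d$ up to factors polynomial in $d$.
\end{corollary}

\paragraph*{Paper organization}
Section~\ref{sec:prelim} contains the definitions, three key lemmas and the plan of the proofs. Section~\ref{sec:warm} treats a single color and shows that the randomized ratio of online independent set on unit cubes is exactly $2^d$. Section~\ref{sec:all} proves Theorem~\ref{thm:all}. Section~\ref{sec:ff} proves Theorem~\ref{thm:ff} and Corollary~\ref{cor:gap}. Section~\ref{sec:concl} lists what remains open.

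\section{Preliminaries, key lemmas, and the framework}\label{sec:prelim}

An input $\inp$ is a finite sequence of boxes. We write $\omega$ and $\chi$ for the clique number and the chromatic number of its intersection graph. Every point lies in at most $\omega\le\chi$ boxes. Let $\alg(\inp)$ be the number of colors used by an online algorithm. The algorithm is \emph{$\rho$-competitive} on a class if there is a constant $\beta$ such that
\[
\E[\alg(\inp)]\le\rho\,\chi(\inp)+\beta
\]
for every fixed input in the class. The constant $\beta$ may depend on $d$ and $\sigma$. The \emph{competitive ratio} is the infimum of all such $\rho$. All constants hidden in $O(\cdot)$ are absolute.

\runtitle{\ff and walls.}
A box that gets color $c$ from \ff meets a box of every color below $c$. Conversely, a \emph{wall} of height $H$ is a sequence of nonempty finite sets of boxes, called levels $1,\dots,H$, with two properties. The boxes in one level are pairwise disjoint, and every box meets a box of every lower level. If the levels are presented in increasing order, then \ff gives color $\ell$ to all of level $\ell$.

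For unit cubes, the neighborhood bound is tight, as it is on the line.

\begin{proposition}\label{prop:unit}
The competitive ratio of \ff on closed unit cubes in $\R^d$ is $2^d$.
\end{proposition}

\begin{proof}
Every unit cube that meets a unit cube $Q$ contains a vertex of $Q$. Hence \ff uses at most $2^d(\omega-1)+1$ colors.

For the lower bound, fix an integer $q\ge1$ and consider the cubes $x/q+[0,1]^d$ with $x\in\Z^d$. Two of them meet if and only if $\|x-x'\|_\infty\le q$. Number the $H=(2q+1)^d$ residue classes of $\Z^d$ modulo $2q+1$. Level $\ell$ consists of the points $x$ in class $\ell$ with $\|x\|_\infty\le(H-\ell+1)q$. Every point of $\Z^d$ is within distance $q$ of every class, so this is a wall. Coloring $x$ by its residue modulo $q+1$ gives $\chi\le(q+1)^d$. Now let $q\to\infty$.
\end{proof}

\runtitle{Cells and hidden corners.}
We call the points $z\in\Z^d$ \emph{cells}. The \emph{corners} of $z$ are the $2^d$ points $z+s/2$ with $s\in\{-1,1\}^d$. Fix $0<\varepsilon\le1$. Given cells $z_1,z_2,\dots$ and \emph{signs} $s_1,s_2,\dots\in\{-1,1\}^d$, define
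\begin{equation}\label{eq:cubes}
\theta_t=-\varepsilon\sum_{k<t}3^{-k}s_k,
\qquad
Q_t=z_t+\theta_t+[-\tfrac12,\tfrac12]^d .
\end{equation}
We say that $Q_t$ \emph{lies in cell} $z_t$ and \emph{claims} the corner $z_t+s_t/2$. In each coordinate, this is the separation strategy of Epstein and Levy~\cite{EL}, in the form with left and right labels used by Curbelo~\cite{Cur}.

\begin{lemma}[Hidden corner]\label{lem:corner}
The cubes $Q_1,\dots,Q_t$ do not depend on $s_t,s_{t+1},\dots$, and $\|\theta_t\|_\infty<\varepsilon$. For $t<u$, the cubes $Q_t$ and $Q_u$ intersect if and only if $Q_t$ claims a corner of $z_u$. Equivalently, $(z_u-z_t)_i\in\{0,s_{t,i}\}$ for every coordinate $i$.
\end{lemma}

\begin{proof}
The first sentence is immediate from~\eqref{eq:cubes}. Let $\eta=\theta_t-\theta_u=\varepsilon\sum_{t\le k<u}3^{-k}s_k$. The first term of this sum outweighs all the others together. So $\eta_i$ has the sign of $s_{t,i}$, and $0<|\eta_i|<1/2$. The $i$-th sides meet if and only if $|(z_u-z_t)_i-\eta_i|\le1$. For the integer $(z_u-z_t)_i$, this means that it equals $0$ or $s_{t,i}$. That is the same as $|z_{t,i}+s_{t,i}/2-z_{u,i}|=1/2$.
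\end{proof}

In particular, two cubes in the same cell always intersect.

\runtitle{Counting intersections with weights.}
An interval can have many disjoint neighbors only if it contains most of them, and each of these contained intervals is covered by it entirely. The next lemma averages over this asymmetry, in the manner of the Schur test for matrix norms.

\begin{lemma}[Weighted neighborhood bound]\label{lem:weight}
Let $\lambda=1+\sqrt{\lceil\sigma\rceil}$. A finite family $V$ of $\sigma$-boxes in $\R^d$ with clique number at most $\omega$ has at most $\lambda^d\omega|V|/2$ intersecting pairs.
\end{lemma}

\begin{proof}
Put $m=\lceil\sigma\rceil-1$, so that $\lambda=2+m/\lambda$. For intersecting closed intervals $I$ and $J$ with lengths in $[1,\sigma]$, let
\[
w(I,J)=
\begin{cases}
1/\lambda&\text{if $J$ lies in the interior of $I$,}\\
\lambda&\text{if $I$ lies in the interior of $J$,}\\
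1&\text{otherwise.}
\end{cases}
\]
Then $w(I,J)\,w(J,I)=1$.

For $I=[a,b]$, let $\nu_I$ be the sum of point masses $1$ at $a$ and at $b$, and point masses $1/\lambda$ at $\min(a+k,b)$ for $k=1,\dots,m$. Its total mass is $\lambda$. We check that $\nu_I(J)\ge w(I,J)$ in each of the three cases.
\begin{itemize}
\item If $J$ lies in the interior of $I$, then $J$ contains a point $a+k$ with $k$ an integer, because it is closed and has length at least $1$. Here $0<k<\sigma$, so $1\le k\le m$.
\item If $I$ lies in the interior of $J$, then $J$ carries the whole mass $\lambda$.
\item Otherwise $J$ contains an endpoint of $I$.
\end{itemize}

For intersecting boxes $B=\prod I_i$ and $B'=\prod J_i$, let $w(B,B')=\prod w(I_i,J_i)$, and let $\nu_B$ be the product of the measures $\nu_{I_i}$. Then $\nu_B(B')\ge w(B,B')$. Every point lies in at most $\omega$ boxes, so for each $B\in V$,
\[
\sum_{B'\in V:\ B'\cap B\ne\emptyset}w(B,B')\le\sum_{B'\in V}\nu_B(B')\le\lambda^d\omega .
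\]
Sum this over $B$. Each intersecting pair contributes $w(B,B')+1/w(B,B')\ge2$.
\end{proof}

\runtitle{From intersections to colors.}
The last lemma follows Irani's analysis of \ff on inductive graphs~\cite{Ira}, with a local volume bound in place of the number of vertices. Like the Pivot bound, it passes from a box to neighbors of lower color, but it follows all of them at once.

\begin{lemma}[Growth bound]\label{lem:growth}
Let $d\ge2$, let $\inp$ be an input of $\sigma$-boxes, and let $\Delta\ge\omega$ be an integer. If every subfamily $V$ has at most $\Delta|V|/2$ intersecting pairs, then \ff uses $O(\Delta\,d\log(d\sigma))$ colors on $\inp$.
\end{lemma}

\begin{proof}
Suppose that a box $B$ gets a color $H>k\Delta$, where $k\ge1$ is an integer. Let $V_0=\{B\}$. For $j=1,\dots,k$, obtain $V_j$ from $V_{j-1}$ by adding every box that meets a box of $V_{j-1}$ and has one of the $\Delta$ colors
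\[
H-j\Delta,\ \dots,\ H-(j-1)\Delta-1 .
\]
Each box of $V_{j-1}$ has a color above all of these, so it has at least $\Delta$ neighbors in $V_j\setminus V_{j-1}$. Therefore $\Delta|V_{j-1}|\le\Delta|V_j|/2$. As $|V_1|\ge\Delta\ge\omega$, we get $|V_k|\ge2^{k-1}\omega$.

The boxes of $V_k$ lie in a cube of side $(2k+1)\sigma$. Each has volume at least $1$, and no point is covered more than $\omega$ times. Hence $2^{k-1}\le((2k+1)\sigma)^d$, which gives $k=O(d\log(d\sigma))$.
\end{proof}

\section*{Framework}

For Theorem~\ref{thm:all}, we use the cubes~\eqref{eq:cubes} with random signs. The algorithm must color a cube before it learns which corner the cube claims. The claim then excludes that color from $2^d$ cells, and we show that an online color reaches only an $O(d/2^d)$ fraction of the cells on average. The offline solution knows the signs. We choose the arrival order so that almost all of its colors reach almost all cells.

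For Theorem~\ref{thm:ff}, the upper bound combines Lemmas~\ref{lem:weight} and~\ref{lem:growth}. For the lower bound, we find two packings of boxes for which Lemma~\ref{lem:weight} is nearly tight, and we spend one dimension to turn them into a wall.

\section{Warm-up: A single color}\label{sec:warm}

In the \emph{online independent set} problem, each arriving cube is irrevocably accepted or rejected, and the accepted cubes must be pairwise disjoint. Following~\cite{AA}, the ratio of an algorithm is the supremum, over fixed inputs, of the optimum divided by the expected number of accepted cubes. The greedy algorithm has ratio $2^d$~\cite{DKS1,AA}. We show that randomization does not help. Random bisection of this kind was used for intervals in~\cite{BHS}.

\begin{proposition}\label{prop:mis}
Every randomized algorithm for online independent set on closed unit cubes in $\R^d$, arriving in arbitrary order, has ratio at least $2^d$.
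\end{proposition}

\begin{proof}
The cells of $\{0,1\}^d$ share the corner $y=(\frac12,\dots,\frac12)$. Present $K$ cubes in each of these cells, in a fixed order. Each cube independently claims $y$ with probability $1-p$. Otherwise it claims the corner of its cell opposite to $y$, which is a corner of no other cell in $\{0,1\}^d$.

By Lemma~\ref{lem:corner}, cubes in different cells that do not claim $y$ are disjoint. So the expected optimum is at least $2^d(1-(1-p)^K)$. Each accepted cube claims $y$ with probability $1-p$, whatever happened before, and in that case it meets all later cubes. So the expected number of accepted cubes is at most $1/(1-p)$. Let $K\to\infty$ and then $p\to0$.
\end{proof}

This instance says nothing about coloring, because the cubes that claim $y$ form a clique containing almost the whole input. For coloring, almost every cube must belong to a large offline packing, and the same cubes must obstruct the online algorithm.

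\section{General case: Any online coloring algorithm}\label{sec:all}

\subsection{Roadmap}

Fix positive integers $n$, $R$ and $K$. We use the $n^d$ cells of $\{1,\dots,n\}^d$, which have $(n+1)^d$ corners in total. The input has $R$ \emph{rounds}. In each round, every cell receives $2^dK$ cubes, in a fixed order. The signs are independent and uniform in $\{-1,1\}^d$, and the cubes are given by~\eqref{eq:cubes}. The number of cubes is
\[
N=2^dKRn^d .
\]

A cube with sign $s$ only obstructs later cubes whose cells lie in direction $s$ from its own. An offline color can therefore collect cubes of sign $s$ by sweeping across the grid in direction $-s$, one step per round (Lemma~\ref{lem:opt}).

An online color cannot select cubes by their signs. For such a color, we split the cells it reaches into two types. Cells that were unlikely to be still available are rare (Lemma~\ref{lem:lucky}). The remaining cells share few corners with each other, so there cannot be many of them (Lemma~\ref{lem:ordinary}).

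\subsection{Analysis}

\paragraph*{Bound the optimal number of colors}

\begin{lemma}\label{lem:opt}
$\E[\chi]\le2^d(R+dn)\bigl(K+\sqrt{2^dRn^dK}\bigr)$.
\end{lemma}

\begin{proof}
Let $X(r,z,s)$ be the number of cubes in round $r$ that lie in cell $z$ and have sign $s$. Let $M$ be the largest of these numbers. Give the $j$-th cube counted by $X(r,z,s)$ the color
\[
\bigl(s,\ r+\langle s,z\rangle,\ j\bigr).
\]

Suppose that $Q_t$ and $Q_u$, with $t<u$, have the same color. Let $s$ be their common sign and let $r_t\le r_u$ be their rounds. If $z_t=z_u$, then their rounds and their indices $j$ agree, which is impossible for two different cubes. So $z_t\ne z_u$. If the cubes intersect, then $(z_u-z_t)_i\in\{0,s_i\}$ for all $i$ by Lemma~\ref{lem:corner}, and hence $\langle s,z_u\rangle>\langle s,z_t\rangle$. This gives $r_u+\langle s,z_u\rangle>r_t+\langle s,z_t\rangle$, a contradiction. The coloring is therefore proper.

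For fixed $s$, the second entry of the color takes at most $R+dn$ values. So $\chi\le2^d(R+dn)M$. Each of the $2^dRn^d$ variables $X(r,z,s)$ is binomial with mean $K$ and variance at most $K$. Since $M-K\le\bigl(\sum(X(r,z,s)-K)^2\bigr)^{1/2}$, Jensen's inequality gives $\E[M]\le K+\sqrt{2^dRn^dK}$.
\end{proof}

\paragraph*{Bound the size of an online color class}

Fix a deterministic online algorithm, which may know the sequence of cells $z_1,\dots,z_N$. By Lemma~\ref{lem:corner}, the color of $Q_t$ is determined by $s_1,\dots,s_{t-1}$.

Fix a color $c$, and let $A$ be the set of cells that receive a cube of color $c$. Cubes in one cell intersect, so exactly $|A|$ cubes have color $c$. For cells $v$ and $w$, let
\[
\kappa(v,w)=2^{-d}\cdot\bigl(\text{number of common corners of $v$ and $w$}\bigr).
\]
This is the probability that a cube in cell $w$ claims a corner of $v$.

The \emph{exposure} of a cell $v\in A$ is the sum of $\kappa(v,w)$ over the cells $w$ that received color $c$ before $v$ did. Let $T=d\ln2$. We call $v\in A$ \emph{lucky} if its exposure is at least $T$, and \emph{ordinary} otherwise.

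\begin{lemma}\label{lem:lucky}
The expected number of lucky cells is at most $2^{-d}n^d\cdot\Pr[c\text{ is used}]$.
\end{lemma}

\begin{proof}
Fix a cell $v$. Let $p_t=\kappa(v,z_t)$ if $Q_t$ gets color $c$, and let $p_t=0$ otherwise. Let $Y_t$ be the indicator of the event that $Q_t$ gets color $c$ and claims a corner of $v$. Given $s_1,\dots,s_{t-1}$, the value $p_t$ is fixed, and $Y_t=1$ with probability $p_t$. Since $(1-p)e^p\le1$, the process
\[
W_t=\prod_{k\le t}(1-Y_k)\,e^{p_k}
\]
is a nonnegative supermartingale.

Suppose that $v$ is lucky, and let $Q_u$ be its cube of color $c$. The coloring is proper, so $Y_t=0$ for all $t<u$ by Lemma~\ref{lem:corner}. The exposure of $v$ is $\sum_{t<u}p_t$. Hence $W_{u-1}\ge e^T=2^d$.

Now condition on the event that $c$ is first used on $Q_\tau$. This event is determined by $s_1,\dots,s_{\tau-1}$, and it implies $W_{\tau-1}=1$. Under this conditioning, $(W_t)_{t\ge\tau-1}$ is a nonnegative supermartingale that starts at $1$. By the maximal inequality, it reaches $2^d$ with probability at most $2^{-d}$. Summing over $\tau$ shows that $v$ is lucky with probability at most $2^{-d}\Pr[c\text{ is used}]$. Finally, sum over the $n^d$ cells.
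\end{proof}

\begin{lemma}\label{lem:ordinary}
For every outcome of the signs, there are at most $(1+2T)\,2^{-d}(n+1)^d$ ordinary cells.
\end{lemma}

\begin{proof}
Let $A'$ be the set of ordinary cells, and let $a_y$ be the number of cells of $A'$ that have $y$ as a corner. Then $\sum_ya_y=2^d|A'|$. Each pair of distinct cells of $A'$ is counted in the exposure of the later one, and $\kappa(v,v)=1$. Thus
\[
\sum_ya_y^2=2^d\sum_{v,w\in A'}\kappa(v,w)\le2^d|A'|\,(1+2T).
\]
There are $(n+1)^d$ corners, so the Cauchy--Schwarz inequality gives
\[
\bigl(2^d|A'|\bigr)^2\le(n+1)^d\cdot2^d|A'|\,(1+2T).\qedhere
\]
\end{proof}

\paragraph*{Proof of Theorem~\ref{thm:all}}

\begin{proof}
By Lemmas~\ref{lem:lucky} and~\ref{lem:ordinary}, the expected number of cubes of color $c$ is at most
\[
(2+2T)\,2^{-d}(n+1)^d\cdot\Pr[c\text{ is used}].
\]
Summing over all colors gives $N\le(2+2T)\,2^{-d}(n+1)^d\,\E[\alg]$, that is,
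\begin{equation}\label{eq:alg}
\E[\alg]\ \ge\ 2^dKR\,\Bigl(\frac n{n+1}\Bigr)^d\,\frac{2^{d-1}}{1+d\ln2}.
\end{equation}
Averaging over the random choices of the algorithm shows that~\eqref{eq:alg} also holds for randomized algorithms.

If the algorithm is $\rho$-competitive, then $\E[\alg]\le\rho\,\E[\chi]+\beta$. Apply Lemma~\ref{lem:opt}, divide by $2^dK$, and let $K\to\infty$. This gives
\[
\rho\ \ge\ \frac R{R+dn}\,\Bigl(\frac n{n+1}\Bigr)^d\,\frac{2^{d-1}}{1+d\ln2}.
\]
Let $R\to\infty$ and then $n\to\infty$.

The algorithm was allowed to know all cells $z_t$ in advance. The center of $Q_t$ is within $\varepsilon$ of $z_t$ in each coordinate, so the second statement follows as well.
\end{proof}

\section{Relaxed lengths: \ff on boxes}\label{sec:ff}

Throughout this section, $d\ge2$, $m=\lceil\sigma\rceil-1$ and $\lambda=1+\sqrt{m+1}$. Note that $\lambda^2=2\lambda+m$.

\subsection{Roadmap}

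The main task is the lower bound of Theorem~\ref{thm:ff}. We start from a path of long intervals, each containing $m$ short ones. Products of these intervals give two packings in $\R^{d-1}$ in which every box meets many boxes of the other packing (Lemma~\ref{lem:packings}). We split this bipartite graph into many dominating sets (Lemma~\ref{lem:split}). A dominating set is not yet a level of a wall, since its boxes from different packings may intersect. The last coordinate separates them while preserving domination (Lemma~\ref{lem:wall}).

\subsection{Analysis}

\paragraph*{Pick two packings}

\begin{lemma}\label{lem:packings}
There is a nonempty family $V=V_0\cup V_1$ of at most $(8d\sigma)^d$ $\sigma$-boxes in $\R^{d-1}$ with the following properties. The families $V_0$ and $V_1$ have no common member, each consists of pairwise disjoint boxes, and the intersection graph of $V$ has minimum degree $\delta\ge\lambda^{d-2}/(4d)$. The same holds for open/closed unit boxes, with the bounds for $\sigma=2$.
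\end{lemma}

\begin{proof}
Take the \emph{spine} intervals $[k\sigma,(k+1)\sigma]$ for $k=1,\dots,4d$. In the interior of each, place $m$ pairwise disjoint closed unit intervals, called its \emph{leaves}. This is possible because $m<\sigma$. In the open/closed case, take the spine intervals $[k,k+1]$, each with the single leaf $(k,k+1)$, so that $m=1$.

The intersection graph of these intervals is a tree. Let $S_0$ and $S_1$ be its two color classes. Each contains $2d$ spine intervals, exactly one of which is an end of the spine.

Put $D=d-1$. For $0\le a\le D/2$, let $G_a$ be the intersection graph of the boxes in $\R^D$ that have all sides in $S_0$ or all sides in $S_1$, and have exactly $a$ leaves among their sides. Two distinct boxes with sides in the same class $S_i$ are disjoint.

Consider a box of $G_a$ none of whose sides is an end of the spine. A neighbor in $G_a$ is obtained by replacing every side with an adjacent interval of the tree. The $a$ leaves must be replaced by their spine intervals. Among the other $D-a$ sides, exactly $a$ are replaced by one of their $m$ leaves, and the rest by one of their two spine neighbors. The degree of the box is therefore
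\[
f(D,a)=\binom{D-a}{a}\,m^a\,2^{D-2a},
\]
where $0^0=1$.

By Pascal's rule, the sums $U_D=\sum_af(D,a)$ satisfy $U_D=2U_{D-1}+mU_{D-2}$, with $U_0=1$ and $U_1=2$. Since $\lambda^2=2\lambda+m$, induction gives $U_D\ge\lambda^{D-1}$. The sum has at most $d$ terms, so we can fix $a$ with $f(D,a)\ge\lambda^{d-2}/d$. For this $a$, the graph $G_a$ is nonempty.

The fraction of boxes of $G_a$ that have an end of the spine as a side is at most $D/(2d)\le1/2$. Hence $G_a$ has average degree at least $f(D,a)/2$. Every graph has a nonempty induced subgraph whose minimum degree is at least half the average degree of the graph. Let $V$ be such a subgraph of $G_a$, and let $V_i$ consist of its boxes with sides in $S_i$. There are $4d(m+1)\le8d\sigma$ intervals in total, which gives the bound on $|V|$.
\end{proof}

\paragraph*{Split them into dominating sets}

We use the standard random partition for the domatic number~\cite{FHKS}.

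\begin{lemma}\label{lem:split}
For some integer $h\ge\delta/(4\ln|V|)$, there is a partition $V=X_1\cup\dots\cup X_h$ in which every box of $V$ has a neighbor in every $X_i$.
\end{lemma}

\begin{proof}
Note that $1\le\delta<|V|$. Let $h=\max\{1,\lfloor\delta/(2\ln|V|)\rfloor\}$. The case $h=1$ is trivial. Otherwise, put each box into a uniformly random part, independently. The probability that some box has no neighbor in some part is at most $|V|\,h\,e^{-\delta/h}\le h/|V|<1$.
\end{proof}

\paragraph*{Build the wall}

\begin{lemma}\label{lem:wall}
For every integer $K\ge1$, there is a wall of height $hK$ with $\chi\le2K$ whose boxes have the form $B\times J$, where $B\in V$ and $J$ is a closed unit interval.
\end{lemma}

\begin{proof}
Let $H=hK$. For integers $1\le\ell\le H$ and $0\le z\le H-\ell$, let $J_{\ell,z}$ be the closed unit interval with left endpoint $z(1+1/H)+\ell/H$. For fixed $\ell$, these intervals are pairwise disjoint. For $\ell<\ell'$, the interval $J_{\ell',z}$ meets both $J_{\ell,z}$ and $J_{\ell,z+1}$. Indeed, the left endpoints differ by $(\ell'-\ell)/H$ and by $1-(\ell'-\ell-1)/H$, and both intervals exist because $z+1\le H-\ell$.

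Extend the indices of the sets $X_i$ periodically modulo $h$. Level $\ell$ consists of the boxes
\[
B\times J_{\ell,z}\qquad\text{with }0\le z\le H-\ell\text{ and }B\in X_\ell\cap V_{z\bmod2}.
\]
These boxes are pairwise disjoint. The level is nonempty, since the boxes of $V_1$ have neighbors in $X_\ell\cap V_0$.

Let $B'\times J_{\ell',z}$ be in level $\ell'$, and let $\ell<\ell'$. By Lemma~\ref{lem:split}, $B'$ has a neighbor $B\in X_\ell$, and this neighbor lies in $V_{(z+1)\bmod2}$. So $B\times J_{\ell,z+1}$ belongs to level $\ell$ and meets $B'\times J_{\ell',z}$. The levels thus form a wall.

Give $B\times J_{\ell,z}$ the offline color $(z\bmod2,\lceil\ell/h\rceil)$. Consider two distinct boxes $B\times J_{\ell,z}$ and $B'\times J_{\ell',z'}$ of the same color. Then $B$ and $B'$ lie in the same family $V_i$, so they are disjoint unless $B=B'$. If $B=B'$, then $\ell\equiv\ell'\pmod h$, because the sets $X_i$ partition $V$. Hence $\ell=\ell'$ and $z\ne z'$, and the last sides are disjoint. So $\chi\le2K$.
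\end{proof}

\paragraph*{Proof of Theorem~\ref{thm:ff}}

\begin{proof}
For $\sigma$-boxes, the upper bound follows from Lemmas~\ref{lem:weight} and~\ref{lem:growth} with $\Delta=\lceil\lambda^d\omega\rceil$.

For a finite input of open/closed unit boxes, replace each open side $(a,a+1)$ by $[a+\eta,a+1-\eta]$. An open interval that meets another unit interval overlaps it in positive length. So the intersection graph is unchanged if $0<\eta\le1/4$ is small enough. Scaling by $1/(1-2\eta)$ gives an input of $2$-boxes, on which \ff assigns the same colors.

For the lower bound, let $K\to\infty$ in Lemma~\ref{lem:wall}. By Lemmas~\ref{lem:packings} and~\ref{lem:split}, the competitive ratio is at least
\[
\frac h2\ \ge\ \frac{\delta}{8\ln|V|}\ \ge\ \frac{\lambda^{d-2}}{32\,d^2\ln(8d\sigma)}.\qedhere
\]
\end{proof}

The jump of the base requires boxes whose sides differ from one another. Suppose that all boxes are closed cubes with side lengths in $[1,\sigma]$. Every cube that meets a smallest cube of a family contains one of its vertices. Deleting smallest cubes one by one shows that a family $V$ has at most $2^d\omega|V|$ intersecting pairs. By Lemma~\ref{lem:growth}, \ff then uses only $O(2^d\,d\log(d\sigma))\cdot\omega$ colors.

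\paragraph*{Proof of Corollary~\ref{cor:gap}}

\begin{proof}
In view of Theorems~\ref{thm:all} and~\ref{thm:ff}, it remains to color open/closed unit boxes online with $2^d\omega$ colors. We use the simplest form of the block algorithm of~\cite{CGJMP} in every coordinate.

Assign a box with left endpoints $a_1,\dots,a_d$ to the block $g=(\lfloor a_1\rfloor,\dots,\lfloor a_d\rfloor)$. Give the $j$-th box of block $g$ the color $(g\bmod2,\,j)$. Within a block, left endpoints differ by less than $1$ in every coordinate. The boxes of a block therefore form a clique, and $j\le\omega$. For two different blocks that agree modulo $2$, the left endpoints differ by more than $1$ in some coordinate, so their boxes are disjoint.
\end{proof}

\section{Conclusion}\label{sec:concl}

For closed unit cubes in $\R^d$, no online algorithm improves on \ff by more than a factor $O(d)$, even with randomization and with almost exact knowledge of the future. For boxes with side lengths in a fixed range $[1,\sigma]$, the ratio of \ff grows exponentially in $d$ with base exactly $1+\sqrt{\lceil\sigma\rceil}$. Allowing each side of a unit box to be open or closed already makes \ff exponentially worse than the best online algorithm.

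Both main theorems leave gaps polynomial in $d$, and they give no new bound on the line. It remains open where the optimal ratio for unit cubes lies between $\Omega(2^d/d)$ and $2^d$. The base of the optimal ratio for $\sigma$-boxes with $\sigma>1$ is also unknown. Finally, the algorithm of Corollary~\ref{cor:gap} uses the coordinates of the boxes. We do not know whether an algorithm that sees only the intersection graph can achieve a base below $1+\sqrt2$ on open/closed unit boxes.

\end{document}
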